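# Sharp adaptation for nonlinear inverse problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of a function from a nonlinear transform observed in Gaussian white noise. The forward map is assumed to be differentiable and conditionally Hölder stable, and white noise is assumed to be more harmful than a deterministic perturbation of the same level. No singular value decomposition is used. Above an explicit smoothness threshold, we find the exact asymptotics of the minimax $L_2$-risk on Sobolev balls and construct one estimator that attains it on all of them. If the linearized problem is elliptic, the constant is expressed through a phase space integral. Applications are given to linear, transmission and non-Abelian tomography, and to the Schrödinger and Darcy equations.

*Key words or phrases:* Nonlinear inverse problems – Exact minimax constants – Adaptive estimation – Conditional stability – Tomography

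## 1. Introduction

Let $\Omega\subset\mathbb R^d$ be a bounded open convex set containing the origin. For real $s$, let $X_s$ be the space of $\mathbb R^p$-valued distributions supported in $\bar\Omega$ with finite norm

$$\|f\|_s^2=(2\pi)^{-d}\int(1+|k|^2)^s|\hat f(k)|^2dk,$$

where $\hat f$ is the Fourier transform. Let $G$ be a known map, in general nonlinear, from some $X_{s_0}$ into a separable real Hilbert space $\mathbb H$. The symbols $\|\cdot\|$ and $(\cdot,\cdot)$ refer to $L_2$ or to $\mathbb H$. We observe

$$Y=G(f)+\varepsilon\xi, \tag{1.1}$$

where $\xi$ is Gaussian white noise on $\mathbb H$ and $\varepsilon\to0$. That is, the variables $Y(v)=(G(f),v)+\varepsilon\xi(v)$, $v\in\mathbb H$, are available. The minimax risk on a class $\mathcal F$ is

$$r_\varepsilon(\mathcal F)=\inf_T\sup_{f\in\mathcal F}\mathbf E_f\|T-f\|^2,$$

the infimum being over all estimators. Our main classes are the Sobolev balls $W(s,Q)=\{f\in X_s:\|f\|_s^2\le Q\}$. An estimator is *sharp adaptive* if its maximal risk on each ball is $(1+o(1))r_\varepsilon(W(s,Q))$.

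The theory of exact constants goes back to Pinsker (1980) and Efroimovich and Pinsker (1984). Cavalier and Tsybakov (2002) obtained sharp adaptation for linear operators with polynomially decreasing singular values. Their approach has been refined in several directions [Cavalier and Golubev (2006), Golubev (2010), Dalalyan and Salmon (2012)]. These minimax results need one basis that diagonalizes both the operator and the class. This is restrictive even in tomography, where the constants of Cavalier and Tsybakov (2002) and Hohmann and Holzmann (2016) concern classes defined through singular functions, and not the ordinary Sobolev balls. Without a common basis, linear estimators are known to be minimax up to logarithmic or constant factors [Juditsky and Nemirovski (2018), Pathak, Wainwright and Xiao (2024)].

For nonlinear $G$, the literature on the $L_2$-risk deals with rates of convergence [Bissantz, Hohage and Munk (2004), Nickl, van de Geer and Wang (2020), Monard, Nickl and Paternain (2021), Nickl (2023)]. Adaptive rates are studied by Koers, Szabó and van der Vaart (2024), by Wang (2026) and in [27]. To our knowledge, neither exact minimax constants nor sharp adaptive estimators have been available for the nonlinear problems of these papers.

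Here we obtain both, for a general class of forward maps. There are three main results.

First, the minimax risk on $W(s,Q)$ is asymptotically the largest linear minimax risk among the problems linearized at points $g\in W(s,Q)$, where the problem at $g$ receives only the remaining budget $Q-\|g\|_s^2$ (Theorem 1). Second, one estimator attains this risk without knowing $s$ or $Q$. It can also be made exactly minimax on a prescribed sequence of other convex classes (Theorem 2). Third, for elliptic problems the risk is a maximum of Pinsker constants, in which the singular values are replaced by the integral of the inverse symbol of the Fisher information (Theorem 3).

Several known ideas enter the proofs. We use Le Cam's linearization at a preliminary estimator and Pinsker's Gaussian priors. Local versions of Pinsker's bound in other models are due to Golubev (1991) and Dalalyan (2005), among others. The duality in Lemma 2 is standard [see Juditsky and Nemirovski (2018)]. Splitting the observation in order to aggregate estimators follows Nemirovski (2000). Our selection rule combines comparison through linear functionals [Goldenshluger (2009), Juditsky and Nemirovski (2021)] with the modulus of continuity of Donoho (1994) and the method of Lepski (1990). Lemma 1 reverses an interpolation argument of Stefanov and Uhlmann (2009).

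The results have two limitations. They require the smoothness threshold (2.1), which we do not claim to be optimal. Also, the preliminary estimator is a search over a large net, so no computational efficiency is claimed.

## 2. Linearized minimax estimates

Fix numbers $q\ge0$, $b\ge0$ and

$$s_0\ge 2q+b+d. \tag{2.1}$$

In the next two assumptions $C$ may depend on $s$ and $Q$, and is bounded when they are bounded.

**(A1)** *For each $g\in X_{s_0}$ there is a linear map $A_g:X_{s_0}\to\mathbb H$ such that, for $f,g\in W(s_0,Q)$ and $h\in X_{s_0}$,*

$$\|A_gh\|\le C\|h\|_q,\qquad \|G(f)-G(g)-A_g(f-g)\|\le C\|f-g\|_q^2.$$

**(A2)** *For $s\ge s_0$ and $f,g\in W(s,Q)$,*

$$\|f-g\|\le C\|G(f)-G(g)\|^{s/(s+b)}.$$

Assumption (A2) is a conditional stability estimate of the usual type, and $b$ need not be the best possible exponent. Put

$$L=\log(1/\varepsilon),\qquad \omega_s=\varepsilon^{2s/(s+b)}.$$

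By (A2), a deterministic perturbation of norm $\varepsilon$ causes a squared error $O(\omega_s)$.

For a linear map $A$, the linear minimax risk is

$$\rho_\varepsilon(A;s,Q)=\min_H\Big\{\sup_{h\in W(s,Q)}\|HAh-h\|^2+\varepsilon^2\|H\|_{HS}^2\Big\}, \tag{2.2}$$

where $H$ runs over the Hilbert–Schmidt operators from $\mathbb H$ to $L_2$. Define

$$\mathcal R_\varepsilon(s,Q)=\sup_{g\in W(s,Q)}\rho_\varepsilon\big(A_g;s,Q-\|g\|_s^2\big). \tag{2.3}$$

It is convenient to work first with a fixed bound $M\ge s_0$ on $s$ and $Q$. Unless other parameters have been fixed, the constants $C,c>0$ and the meaning of "small $\varepsilon$" depend only on the model and on $M$. A quantity is *negligible* if it is $O(\varepsilon^a)$ for every $a$, with the same uniformity.

**Theorem 1.** *Assume (A1) and (A2). For $s_0\le s\le M$, $0<Q\le M$ and small $\varepsilon$,*

$$(1-C/L)\mathcal R_\varepsilon(s,Q)-CL^4\omega_s\le r_\varepsilon(W(s,Q))\le(1+C/L)\mathcal R_\varepsilon(s,Q)+\varepsilon^2.$$

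The proof is in Section 6. The theorem gives $r_\varepsilon(W(s,Q))\sim\mathcal R_\varepsilon(s,Q)$ under the following condition.

**(A3)** *For all $s\ge s_0$ and $Q>0$, $\ \mathcal R_\varepsilon(s,Q)/(L^5\omega_s)\to\infty$.*

Condition (A3) ensures that the risk is spread over many directions. When a few directions dominate, even rate adaptation can fail in the diagonal linear model [Tsybakov (2000)].

A crude lower bound at a single point $g$ suffices to check (A3). Let $\psi_1,\dots,\psi_n\in X_s$ be orthonormal in $L_2$, and let $\tau_i>0$ satisfy $\sum\tau_i\|\psi_i\|_s^2\le Q$. Lemma 2 in the Appendix shows that

$$\rho_\varepsilon(A;s,Q)\ge\sum_i\big(\tau_i^{-1}+\varepsilon^{-2}\|A\psi_i\|^2\big)^{-1}. \tag{2.4}$$

We shall apply this to local trigonometric systems. A real $\zeta\in C_c^\infty(\mathbb R^d)$ is a *window of period* $\ell$ if $\sum_{j\in\mathbb Z^d}\zeta(x+\ell j)^2\equiv\ell^{-d}$. Every cube of side larger than $\ell$ supports such a window. The functions

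$$\sqrt2\,\zeta(x)\cos(k\cdot x),\quad \sqrt2\,\zeta(x)\sin(k\cdot x),\qquad k\in(2\pi/\ell)\mathbb Z^d\setminus\{0\}, \tag{2.5}$$

with $k$ taken up to sign, are orthonormal.

## 3. The adaptive method and an oracle inequality

Let $\mathcal K=W(s_0,M)$, and let $\Pi$ be the $L_2$-projection onto this compact convex set. Put $\kappa=\sqrt{1-2/L}$ and $\delta=\sqrt\varepsilon/L$.

**Splitting.** Take an orthogonal matrix $O$ with first column $(L^{-1/2},\kappa,L^{-1/2})^\top$ and two independent auxiliary white noises $\xi',\xi''$. Then

$$Y_i=Y+\varepsilon(O_{i2}\xi'+O_{i3}\xi'')/O_{i1},\qquad i=1,2,3,$$

are independent observations of $G(f)$. Their noise levels are $\varepsilon\sqrt L$, $\varepsilon/\kappa$ and $\varepsilon\sqrt L$, and we denote their white noises by $\xi_i$. By Jensen's inequality, the randomization can be removed from any estimator below by conditioning on $Y$.

**Localization.** Let $\nu=s_0-q$. By (2.1), $s_0+b\le2\nu-d$, so that $(s_0+b)(\nu+d/2)<2\nu^2$. We can therefore fix $\gamma$ with

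$$\frac{s_0+b}{2\nu}<\gamma<\frac{\nu}{\nu+d/2}. \tag{3.1}$$

Let $\mathcal K_\varepsilon\subset\mathcal K$ be a minimal $\varepsilon^\gamma$-net for $\|\cdot\|_q$. The preliminary estimator $\bar f$ minimizes $\|G(g)\|^2-2Y_1(G(g))$ over $g\in\mathcal K_\varepsilon$.

**Linearization.** Let $g_s$ be the element of smallest $\|\cdot\|_s$-norm in the closed convex set

$$\{g\in W(s,M):\|g-\bar f\|_q\le\delta\},$$

with $g_s=0$ if the set is empty. If $f$ belongs to this set, then $(g_s,f-g_s)_s\ge0$. Hence

$$\|f-g_s\|_q\le2\delta,\qquad\|f-g_s\|_s^2\le\|f\|_s^2-\|g_s\|_s^2. \tag{3.2}$$

The second inequality produces the reduced budget in (2.3). Let $H$ attain $\rho_\varepsilon(A_{g_s};s,(Q-\|g_s\|_s^2)_+)$ and set

$$T_{s,Q}=\Pi\big(g_s+H(Y_2-G(g_s))\big).$$

These choices are measurable because $\bar f$ takes finitely many values.

**Proposition 1.** *Assume (A1) and (A2), and let $\varepsilon$ be small.*

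*(i) For $f\in\mathcal K$, the probability that $\|\bar f-f\|_q>\delta$ is negligible.*

*(ii) For $s_0\le s\le M$, $Q\le M$ and $f\in W(s,Q)$,*

$$\mathbf E_f\|T_{s,Q}-f\|^2\le(1+C/L)\mathcal R_\varepsilon(s,Q)+\varepsilon^2.$$

*(iii) For every convex $\mathcal F\subset\mathcal K$ there is a $\mathcal K$-valued estimator $T_{\mathcal F}$, based on $Y_1,Y_2$, whose risk on $\mathcal F$ is at most $(1+C/L)r_\varepsilon(\mathcal F)+C\varepsilon^2$.*

**Selection.** Let $T_1,\dots,T_n$, with $n\le\varepsilon^{-7}$, be arbitrary $\mathcal K$-valued estimators based on $Y_1,Y_2$. No unbiased estimate of their $L_2$-risks is available. To compare two of them, however, we only need the component of $f$ along their difference. One component can be estimated with nearly the deterministic accuracy $\sqrt{\omega_s}$.

Let $\mathcal D$ be the set of unit vectors $(T_i-T_j)/\|T_i-T_j\|$ with $T_i\ne T_j$, and let $\mathcal S=\{s_0,s_0+\varepsilon^3,s_0+2\varepsilon^3,\dots\}\cap[s_0,M]$. For $s\in\mathcal S$ define the Tikhonov operator $B_s:\mathbb H\to L_2$ by

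$$B_sy=\operatorname*{argmin}_{h\in X_s}\{\|A_{g_s}h-y\|^2+\varepsilon^2\|h\|_s^2\}.$$

We estimate $(f,\psi)$ by

$$Z_s(\psi)=(g_s,\psi)+Y_3(B_s^*\psi)-(G(g_s),B_s^*\psi).$$

With $t_s=L^{3/2}\sqrt{\omega_s}$, form the decreasing family of compact convex sets

$$\mathcal I_s=\{v\in\mathcal K:\ |(v,\psi)-Z_{s'}(\psi)|\le t_{s'}\ \text{ for all }\psi\in\mathcal D,\ s'\in\mathcal S,\ s'\le s\}.$$

Let $\check f$ be the element of smallest $L_2$-norm in the last nonempty $\mathcal I_s$, or zero if all are empty. The selected estimator $T^*$ is the first $T_i$ nearest to $\check f$.

**Proposition 2.** *Assume (A1) and (A2). For $s_0\le s\le M$, $f\in W(s,M)$ and small $\varepsilon$,*

$$\mathbf E_f\|T^*-f\|^2\le(1+1/L)\min_{i\le n}\mathbf E_f\|T_i-f\|^2+CL^4\omega_s.$$

Both propositions are proved in Section 6. The remainder in Proposition 2 is governed by the actual smoothness of $f$, which the rule does not know.

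## 4. Sharp adaptation and exact constants

**Theorem 2.** *Assume (A1) and (A2), and let $\mathcal F_1,\mathcal F_2,\dots$ be any given bounded convex subsets of $X_{s_0}$. There is an estimator $\tilde f$ with the following property. Let $s\ge s_0$, and let $\mathcal F$ be either a ball $W(s,Q)$ or a class $\mathcal F_j$ that is bounded in $X_s$. Then, for small $\varepsilon$,*

$$\sup_{f\in\mathcal F}\mathbf E_f\|\tilde f-f\|^2\le(1+L^{-1/2})\,r_\varepsilon(\mathcal F)+L^5\omega_s. \tag{4.1}$$

*For the balls, the threshold on $\varepsilon$ is uniform over compact sets of $(s,Q)$. If (A3) also holds, then for all $s\ge s_0$ and $Q>0$,*

$$\sup_{f\in W(s,Q)}\mathbf E_f\|\tilde f-f\|^2\sim r_\varepsilon(W(s,Q))\sim\mathcal R_\varepsilon(s,Q). \tag{4.2}$$

*Proof.* Fix an integer $M\ge s_0$. Apply the selection rule to the estimators $T_{s',Q'}$ with $s'\in\mathcal S$ and positive $Q'\in\{M,M-\varepsilon^3,M-2\varepsilon^3,\dots\}$, together with those $T_{\mathcal F_j}$, $j\le M$, for which $\mathcal F_j\subset\mathcal K$. For small $\varepsilon$ there are at most $\varepsilon^{-7}$ candidates.

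Given $s\le M$ and $Q\in[1/M,M]$, take the nearest grid values $s'\le s$ and $Q'\ge Q$. Then $W(s,Q)\subset W(s',Q')$ and $\omega_{s'}\le C\omega_s$. Apply in turn Proposition 2, Proposition 1(ii), the lower bound of Theorem 1 at $(s',Q')$, and Lemma 4. This gives

$$\sup_{f\in W(s,Q)}\mathbf E_f\|T^*-f\|^2\le(1+C/L)r_\varepsilon(W(s,Q))+CL^4\omega_s.$$

For $\mathcal F_j\subset W(s,M)$ with $j\le M$, the corresponding bound follows from Propositions 2 and 1(iii).

Thus (4.1) holds for all these classes once $\varepsilon\le\varepsilon_M$. We may take $\varepsilon_M$ strictly decreasing to zero. Define $\tilde f$ by using the value $M$ when $\varepsilon_{M+1}<\varepsilon\le\varepsilon_M$. This proves (4.1), and (4.2) follows from Theorem 1. □

We next evaluate $\mathcal R_\varepsilon$ in the elliptic case. Let $\beta\ge0$, and suppose that a positive continuous function $\sigma_g$ on $\bar\Omega\times S^{d-1}$ is attached to each $g\in X_{s_0}$.

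**(B1)** *If $g\in C_c^\infty(\Omega)$, then $\|A_gh\|^2=(\mathcal N_gh,h)$ for $h\in X_{s_0}$, where $\mathcal N_g$ is a real, formally self-adjoint, classical pseudodifferential operator on a neighbourhood of $\bar\Omega$. Its principal symbol over $\bar\Omega$ is $|k|^{-2\beta}\sigma_g(x,k/|k|)I_p$.*

**(B2)** *If $g_j\to g$ weakly in $X_{s_0}$, then $\sigma_{g_j}\to\sigma_g$ uniformly and $\sup_h\|(A_{g_j}-A_g)h\|/\|h\|_{-\beta}\to0$.*

Put $m=2\beta+d$ and

$$V(g)=\frac p{(2\pi)^d}\int_\Omega\int_{S^{d-1}}\frac{d\theta\,dx}{\sigma_g(x,\theta)},\qquad
\mathsf P_s(Q,V)=\frac1m\big(Q(2s+m)\big)^{\frac m{2s+m}}\Big(\frac{sV}{s+m}\Big)^{\frac{2s}{2s+m}}.$$

**Theorem 3.** *Assume (A1), (A2), (B1), (B2) and $2b<m$. Then (A3) holds. For all $s\ge s_0$ and $Q>0$, the three quantities in (4.2) are asymptotically equal to*

$$\varepsilon^{\frac{4s}{2s+m}}\max_{g\in W(s,Q)}\mathsf P_s\big(Q-\|g\|_s^2,\,V(g)\big). \tag{4.3}$$

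The proof is in Section 6. For $d=1$ and $V=b_*^{-2}$, the expression $\mathsf P_s(Q,V)$ is the constant in Theorem 3 of Cavalier and Tsybakov (2002). The maximum in (4.3) is a nonlinear effect: a least favourable function spends part of its norm on making the data less informative, and the rest on oscillations.

*Remark.* Under the assumptions of Theorem 3, $G$ is Lipschitz for $\|\cdot\|_{-\beta}$ on bounded subsets of $X_{s_0}$. Consider a Hölder ball of order $\alpha>s_0$ of functions supported in $\bar\Omega$. Assouad's lemma, applied to bumps with vanishing moments, bounds its minimax risk below by $c\,\varepsilon^{4\alpha/(2\alpha+m)}$. The ball is bounded in $X_s$ for every $s<\alpha$. So (4.1) also gives sharp adaptation on any prescribed sequence of such balls, although we do not know their minimax constants.

## 5. Examples

### 5.1. Linear and transmission tomography

Let $d=2$. Parametrize oriented lines by $x=y\theta^\perp+t\theta$, with $\theta=(\cos\varphi,\sin\varphi)$, and let $\mathbb H=L_2(\mathbb R\times[0,2\pi),dy\,d\varphi)$. For a matrix weight $w(x,\theta)$ put $R_wh=\int w(x,\theta)h(x)\,dt$. The Radon transform $R$ corresponds to $w=1$.

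We use three facts about functions supported in $\bar\Omega$. First, $\|Rh\|\asymp\|h\|_{-1/2}$ [Natterer (1986), Section II.5]. Second, for smooth $w$ the operator $R_w^*R_w$ is classical pseudodifferential, with principal symbol

$$2\pi|k|^{-1}\sum_{\theta\perp k,\ |\theta|=1}w(x,\theta)^\top w(x,\theta) \tag{5.1}$$

[see Frigyik, Stefanov and Uhlmann (2008)]. Third, with the $C^3$-norm taken on a neighbourhood of $\bar\Omega$,

$$\|R_wh\|\le C\sup_\theta\|w(\cdot,\theta)\|_{C^3}\|h\|_{-1/2}. \tag{5.2}$$

To see (5.2), cut $w$ off and expand it in a Fourier series in $x$. The $j$th coefficient is $O(|j|^{-3})$, multiplication by the $j$th exponential has norm $O(|j|^{1/2})$ on $X_{-1/2}$, and $|j|^{-5/2}$ is summable on $\mathbb Z^2\setminus\{0\}$.

Now let $p=1$ and $G(f)=\Psi(Rf)$, where $\Psi$ is smooth, $\Psi(0)=0$ and $\Psi'>0$. Ordinary tomography is the case $\Psi(z)=z$. The choice $\Psi(z)=2(1-e^{-z/2})$ is the Gaussian model for square roots of photon counts under the Beer–Lambert law.

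**Theorem 4.** *For $s\ge7/2$ and $Q>0$, relations (4.2) and (4.3) hold with $m=3$ and*

$$V(g)=\frac1{16\pi^3}\int_0^{2\pi}\!\!\int_{\mathbb R}\frac{R\mathbf 1_\Omega}{\Psi'(Rg)^2}\,dy\,d\varphi.$$

*In particular, the minimax constant of the Radon transform on $W(s,Q)$ is $\mathsf P_s(Q,|\Omega|/(8\pi^2))$.*

*Proof.* Take $q=b=\beta=1/2$, $s_0=7/2$ and $A_gh=\Psi'(Rg)Rh$. The functions $Rf$ are uniformly bounded on each ball. With $h=f-g$, the remainder in (A1) is at most $C(Rh)^2\le CR(h^2)$ pointwise. Its norm is therefore at most $C\|h\|_{L_4}^2\le C\|h\|_{1/2}^2$. Next, $\|G(f)-G(g)\|\ge c\|h\|_{-1/2}$, and interpolation gives (A2).

By (5.1), (B1) holds with $\sigma_g=4\pi\Psi'(Rg)^2$, evaluated on the line through $x$ normal to $k$. Weak convergence in $X_{s_0}$ implies uniform convergence, which gives (B2). Theorem 3 applies. □

In the Beer–Lambert case $V$ has a nonzero derivative at $g=0$. The constant is then strictly larger than that of the problem linearized at zero.

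### 5.2. Non-Abelian tomography

Let $\bar\Omega$ lie in the open unit disc. Let $f$ take values in the skew-symmetric $n\times n$ matrices with the Frobenius norm, so that $p=n(n-1)/2$. On each oriented line solve $\dot U_f+fU_f=0$ with $U_f=I$ for large $t$, and let $\Sigma_f$ be the value at $t=-\infty$. We take $G(f)=\Sigma_f-I$ in the matrix-valued version of $\mathbb H$. For $n=3$ this models polarimetric neutron tomography.

**Theorem 5.** *For $s\ge6$ and $Q>0$, relation (4.2) holds and*

$$r_\varepsilon(W(s,Q))\sim\frac13\big(Q(2s+3)\big)^{\frac3{2s+3}}\Big(\frac{s\,p\,|\Omega|\,\varepsilon^2}{8\pi^2(s+3)}\Big)^{\frac{2s}{2s+3}}.$$

The exponent is the one suggested in Remark 3.3 of Monard, Nickl and Paternain (2021).

*Proof.* Take $q=\beta=1/2$, $b=7/5$ and $s_0=6$. Differentiating $U_g^{-1}U_f$ along a line gives

$$\Sigma_f-\Sigma_g=\Sigma_g\int U_g^{-1}(f-g)U_f\,dt.$$

Since $U_f$ and $U_g$ are orthogonal, it also gives $|U_f-U_g|\le R|f-g|$. Let $A_g=R_w$, where $w(x,\theta)h=\Sigma_gU_g^{-1}hU_g$. The remainder in (A1) is at most $(R|f-g|)^2$, so (A1) follows as before.

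The weight $w$ is an isometry, hence (B1) holds with $\sigma_g\equiv4\pi$. Weak convergence in $X_6$ implies $C^3$-convergence of $g$, and therefore of $w$. Thus (5.2) gives (B2).

Theorem 2.1 of Monard, Nickl and Paternain (2021) states that $\|f-g\|\le C\|\Sigma_f\Sigma_g^{-1}-I\|_{H^1}$, with $C$ controlled by the $C^1$-norms of $f$ and $g$. Their fan-beam Sobolev norm is equivalent to ours on the lines meeting $\bar\Omega$. Hence $\|f-g\|\le C\|G(f)-G(g)\|_{H^1}$.

Let $l=\lfloor s\rfloor$. Differentiating the differential equation in $(y,\varphi)$, we bound each derivative of $\Sigma_f$ of order $1,\dots,l$ by a finite sum of products $C\prod_iR|\nabla^{l_i}f|$, with $l_i\ge1$ and $\sum l_i\le l$. The Gagliardo–Nirenberg inequality gives $\|\nabla^{l_i}f\|_{L_{2l/l_i}}\le C\|f\|_l$. By Hölder's inequality, $G(W(s,Q))$ is bounded in $H^l$. Interpolation yields stability with exponent $1-1/l$. This is at least $s/(s+b)$, because $s/(l-1)<7/5$. So (A2) holds, and $2b<3=m$. □

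### 5.3. The Schrödinger and Darcy equations

Let $p=1$, let $D\supset\bar\Omega$ be a smooth bounded domain, and let $\mathbb H=L_2(D)$. We take $G(f)=u_f$, the solution of one of the problems

$$\Delta u=e^fu\ \text{ in }D,\qquad u=1\ \text{ on }\partial D, \tag{5.3}$$

$$\nabla\cdot(e^f\nabla u)=\mu\ \text{ in }D,\qquad u=0\ \text{ on }\partial D. \tag{5.4}$$

Here $\mu\in C^\infty(\bar D)$ is known and strictly positive. All inverses below are taken with zero boundary values.

**Theorem 6.** *(i) For (5.3), $s\ge3d/2+2$ and $Q>0$, relations (4.2) and (4.3) hold with $m=d+4$ and*

$$V(g)=(2\pi)^{-d}|S^{d-1}|\int_\Omega(e^gu_g)^{-2}dx.$$

*(ii) For (5.4), $d\ge2$, $s\ge2d+6$ and $Q>0$, relation (4.2) holds.*

The linearization of (5.4) is not elliptic, and we do not evaluate (2.3) for it in closed form. The estimator is nevertheless exactly minimax.

*Proof.* In both parts $q=d/4$, so that $\|h\|_{L_4}\le C\|h\|_q$. We write $h=f-g$, and $z$ for the remainder in (A1). By elliptic regularity, the solutions are bounded in $C^2(\bar D)$ on each ball.

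(i) Take $b=\beta=2$, $s_0=3d/2+2$ and $A_gh=-(e^g-\Delta)^{-1}(e^gu_gh)$. We have

$$(e^g-\Delta)(u_f-u_g)=-(e^f-e^g)u_f,$$
$$(e^g-\Delta)z=-(e^f-e^g-e^gh)u_f-e^gh(u_f-u_g).$$

Thus $\|u_f-u_g\|_{L_4}\le C\|h\|_{L_4}$ and $\|z\|\le C\|h\|_{L_4}^2$, which gives (A1).

By duality and $H^2$-regularity, $\|(e^g-\Delta)^{-1}v\|\asymp\|v\|_{-2}$ for $v$ supported in $\bar\Omega$. The function $(e^f-e^g)u_f$ is $h$ times a factor that is bounded in $C^2$ and, by the maximum principle, bounded away from zero. Hence $\|u_f-u_g\|\ge c\|h\|_{-2}$, and (A2) follows.

The interior parametrix gives (B1) with $\sigma_g=(e^gu_g)^2$. Weak convergence in $X_{s_0}$ implies $C^2$-convergence of $g$ and $u_g$, so the resolvent identity gives (B2).

(ii) Take $b=22/9$ and $s_0=2d+6$. Put $\mathcal L_g=\nabla\cdot e^g\nabla$ and $A_gh=-\mathcal L_g^{-1}\nabla\cdot(e^gh\nabla u_g)$. Then

$$\mathcal L_g(u_f-u_g)=-\nabla\cdot\big((e^f-e^g)\nabla u_f\big),$$
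$$\mathcal L_gz=-\nabla\cdot\big((e^f-e^g-e^gh)\nabla u_f+e^gh\nabla(u_f-u_g)\big).$$

The $W^{1,4}$-estimate gives $\|\nabla(u_f-u_g)\|_{L_4}\le C\|h\|_{L_4}$. The energy estimate then gives (A1).

Lemma 24 of Nickl, van de Geer and Wang (2020) yields $\|e^f-e^g\|\le C\|u_f-u_g\|_{H^2}$, uniformly on $W(s_0,Q)$. With $l=\lfloor s\rfloor\ge10$, the solutions are bounded in $H^{l+1}$ on $W(s,Q)$. Interpolation gives stability with exponent $(l-1)/(l+1)$. This implies (A2), because $2s/(l-1)<22/9$.

We check (A3) at $g=0$. Since $\Delta u_0>0$, the gradient $\nabla u_0$ is nonzero somewhere in $\Omega$. Near such a point choose coordinates $(t,y)\in\mathbb R\times\mathbb R^{d-1}$ in which this vector field is $\partial_t$, and write $dx=J\,dt\,dy$. Take a bump $a(t)$ of unit norm and a window $\zeta(y)$ in dimension $d-1$, both of small support. As in (2.5), the functions

$$\psi_k=\sqrt2\,J^{-1/2}a(t)\zeta(y)\cos(k\cdot y)$$

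are orthonormal, and $\|\psi_k\|_s\le C|k|^s$.

Moreover, $\nabla\cdot(\psi_k\nabla u_0)=a_1(t,y)\cos(k\cdot y)$ with a fixed $a_1\in C_c^\infty$. Pair this with $\Delta^{-1}v$ for $v\in L_2(D)$ and integrate twice by parts in $y$. This gives $\|A_0\psi_k\|\le C|k|^{-2}$. Now use (2.4) with

$$N=\varepsilon^{-2/(2s+d+3)},\qquad N\le|k|\le2N,\qquad\tau_k=cN^{-2s-d+1}.$$

We obtain $\mathcal R_\varepsilon(s,Q)\ge c\,\varepsilon^{4s/(2s+d+3)}$. Since $2b<5\le d+3$, (A3) holds and Theorem 2 applies. □

## 6. Proofs

*Proof of Proposition 1.* (i) Choose $g_0\in\mathcal K_\varepsilon$ with $\|g_0-f\|_q\le\varepsilon^\gamma$. By (A1), $\|G(g_0)-G(f)\|\le C_0\varepsilon^\gamma$. For $g\in\mathcal K_\varepsilon$ put $v=G(g)-G(g_0)$. The criterion at $g$ exceeds that at $g_0$ by at least

$$\|v\|^2-2C_0\varepsilon^\gamma\|v\|-2\varepsilon\sqrt L\,\xi_1(v).$$

If $\|v\|\ge4C_0\varepsilon^\gamma$, this is nonpositive with probability at most $\exp(-c\varepsilon^{2\gamma-2}/L)$. The standard entropy bound for Sobolev balls is $\log|\mathcal K_\varepsilon|\le C\varepsilon^{-\gamma d/\nu}$, and $\gamma d/\nu<2-2\gamma$ by (3.1). Hence $\|G(\bar f)-G(f)\|\le C\varepsilon^\gamma$ except with negligible probability. In that case, by interpolation, (A2) and (3.1),

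$$\|\bar f-f\|_q\le C\|\bar f-f\|^{\nu/s_0}\le C\varepsilon^{\gamma\nu/(s_0+b)}\le\delta.$$

All losses are bounded on $\mathcal K$. In (ii) and (iii) we may therefore condition on a value of $Y_1$ for which $\|\bar f-f\|_q\le\delta$.

(ii) Put $h=f-g_s$, $A=A_{g_s}$ and $\rho=\rho_\varepsilon(A;s,Q-\|g_s\|_s^2)\le\mathcal R_\varepsilon(s,Q)$. By (3.2) and (A1),

$$h\in W(s,Q-\|g_s\|_s^2),\qquad G(f)-G(g_s)=Ah+z,\qquad\|z\|\le C\varepsilon/L^2. \tag{6.1}$$

Before projection, the error is $(HAh-h)+(\varepsilon/\kappa)H\xi_2+Hz$. The sum of the first two terms has mean square at most $\rho/\kappa^2$. The last term has norm at most $CL^{-2}\varepsilon\|H\|_{HS}\le CL^{-2}\sqrt\rho$. This proves (ii).

(iii) Let $T$ be a $\mathcal K$-valued estimator for (1.1) with risk at most $r_\varepsilon(\mathcal F)+\varepsilon^2$ on $\mathcal F$. Choose $g\in\mathcal F$ as a function of $\bar f$, with $\|g-\bar f\|_q\le\delta$ whenever possible. Put

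$$Y'=G(g)+\kappa(Y_2-G(g)),\qquad T_{\mathcal F}=\Pi\big(g+\kappa^{-1}(T(Y')-g)\big).$$

By convexity, $f'=g+\kappa(f-g)\in\mathcal F$. The observation $Y'$ has noise level $\varepsilon$, and by (A1) its mean is within $C\varepsilon/L^2$ of $G(f')$. Since $\|T_{\mathcal F}-f\|\le\kappa^{-1}\|T(Y')-f'\|$, Lemma 3 completes the proof. □

*Proof of Proposition 2.* Rounding $s$ down changes $\omega_s$ by a bounded factor, so we assume $s\in\mathcal S$. Condition on $Y_1,Y_2$, with $\|\bar f-f\|_q\le\delta$.

Put $A=A_{g_s}$ and $|v|_\varepsilon^2=\|v\|_s^2+\varepsilon^{-2}\|Av\|^2$. The normal equations for $B_s$ give

$$|B_sy|_\varepsilon^2=\varepsilon^{-2}(y,AB_sy),\qquad|h-B_sAh|_\varepsilon^2=(h,h-B_sAh)_s.$$

Hence $|B_sy|_\varepsilon\le\|y\|/\varepsilon$ and $|h-B_sAh|_\varepsilon\le\|h\|_s$. By Lemma 1,

$$\|B_s\|\le C\sqrt{\omega_s}/\varepsilon,\qquad\|h-B_sAh\|\le C\sqrt{\omega_s}\,\|h\|_s.$$

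With $h$ and $z$ as in (6.1) for $Q=M$,

$$Z_s(\psi)-(f,\psi)=(B_sAh-h+B_sz,\psi)+\varepsilon\sqrt L\,\xi_3(B_s^*\psi).$$

This Gaussian variable has mean $O(\sqrt{\omega_s})$ and variance $O(L\omega_s)$. Its absolute value exceeds $t_s$ with probability at most $2e^{-cL^2}$. The same holds for every grid value $s'\le s$, since $f\in W(s',M)$. The number of pairs $(s',\psi)$ is polynomial in $1/\varepsilon$. Therefore $f\in\mathcal I_s$ except with negligible probability.

If $f\in\mathcal I_s$, then also $\check f\in\mathcal I_s$, so $|(\check f-f,\psi)|\le2t_s$ on $\mathcal D$. Since $T^*$ is nearest to $\check f$, for every $i$

$$\|T^*-f\|^2-\|T_i-f\|^2\le2(T^*-T_i,\check f-f)\le4t_s\big(\|T^*-f\|+\|T_i-f\|\big).$$

Thus $\|T^*-f\|\le\|T_i-f\|+4t_s$. It remains to use $(x+y)^2\le(1+1/L)x^2+(1+L)y^2$ and take expectations. □

*Proof of Theorem 1.* The upper bound is Proposition 1(ii). For the lower bound, fix $g\in W(s,Q)$ with $Q_0=Q-\|g\|_s^2>0$. Let $E,K,\Gamma,\Lambda,S$ be as in Lemma 2 for $(A_g;s,Q_0)$. By that lemma $\|S\|\le C\omega_s$, and it suffices to prove

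$$r_\varepsilon(W(s,Q))\ge(1-C/L)\operatorname{tr}S-CL^4\omega_s. \tag{6.2}$$

**The prior.** The law $N(0,K)$ need not concentrate in the ball, nor in the region where linearization is valid. We modify it by setting

$$K_1^{-1}=K^{-1}+L^{-1}S^{-1}+L^4Q_0^{-1}\Lambda.$$

Since $S^{-1}\ge K^{-1}$,

$$K_1\le(1+1/L)^{-1}K,\qquad K_1\le Q_0L^{-4}\Lambda^{-1},\qquad K_1\le LS. \tag{6.3}$$

Let $h$ have the law $N(0,K_1)$ on $E$, conditioned on $(g,h)_s=0$. This is a centred Gaussian law with covariance at most $K_1$.

The first inequality in (6.3) gives $\mathbf E\|h\|_s\le\sqrt{Q_0}\,(1-1/(4L))$. The second shows that $\|h\|_s$ is a $\sqrt{Q_0}L^{-2}$-Lipschitz function of a standard Gaussian vector. Therefore

$$\mathbf P(\|h\|_s^2>Q_0)\le e^{-L^2/32}.$$

The third inequality gives $\mathbf E|\hat h(k)|^2\le CL\omega_s$ for every $k$, because $\Omega$ is bounded. Splitting the Fourier integral at $|k|=N=\omega_s^{-1/(2s+d)}$, we find

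$$\mathbf E\|h\|_q^2\le CL\omega_sN^{2q+d}+MN^{-2(s-q)}\le CL\,\varepsilon^{\frac{2s(s-q)}{(s+b)(s+d/2)}}.$$

The last exponent is at least $2\nu^2/((s_0+b)(\nu+d/2))>1$. By Gaussian concentration, $\mathbf P(\|h\|_q>\delta)$ is negligible. Since $(g,h)_s=0$, the event

$$\mathcal E=\{g+h\in W(s,Q),\ \|h\|_q\le\delta\}$$

has a complement of negligible probability.

**The Bayes risk.** Consider the linear observation $G(g)+A_gh+\varepsilon\xi$. Without the conditioning, the posterior covariance would be

$$S_1=(S_0^{-1}+L^4Q_0^{-1}\Lambda)^{-1},\qquad S_0=(1+1/L)^{-1}S.$$

Conditioning on one linear form subtracts an operator of rank at most one, lying between $0$ and $S_1$. The Bayes risk is thus at least $\operatorname{tr}S_1-\|S\|$. Furthermore,

$$S_1\ge S_0-L^4Q_0^{-1}S_0\Lambda S_0,\qquad\operatorname{tr}(S_0\Lambda S_0)\le\|S\|\operatorname{tr}(K\Lambda)\le\|S\|Q_0.$$

So the Bayes risk is at least $(1-1/L)\operatorname{tr}S-CL^4\omega_s$.

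**Return to the nonlinear model.** Let $T$ be any estimator. After projection we may assume that it is $\mathcal K$-valued. Apply it to the linear observation as an estimator of $g+h$.

On $\mathcal E$, the means of the linear and nonlinear observations differ by at most $C\varepsilon/L^2$. By Lemma 3, the risk there is at most $(1+C/L)\sup_{W(s,Q)}\mathbf E_f\|T-f\|^2$ plus a negligible term. Outside $\mathcal E$ the loss is at most $C+2\|h\|^2$, and $\mathbf E\|h\|^4\le3M^2$. This contribution is negligible by the Cauchy–Schwarz inequality. Comparison with the Bayes risk proves (6.2). □

*Proof of Theorem 3.* Fix $s$ and $Q$. The maximum in (4.3) exists by (B2) and weak compactness, and it is positive. It suffices to show that $\mathcal R_\varepsilon(s,Q)$ is equivalent to (4.3), since (A3) then follows from $2b<m$.

For smooth $g$ we may cut off the kernel of $\mathcal N_g$ so that it has compact support. For $a$ in a bounded subset of $C_c^\infty(\Omega)$, the symbol expansion reads

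$$\mathcal N_g(ae^{ik\cdot x})=|k|^{-2\beta}e^{ik\cdot x}\big(\sigma_g(x,k/|k|)\,a+O(|k|^{-1})\big). \tag{6.4}$$

The remainder estimate holds in every $C^l$-norm, with support in a fixed compact set. Since $\mathcal N_g$ is real, $\sigma_g$ is even in the direction.

We also record Pinsker's calculation. Given $Q_1,V>0$, define $N$ by

$$\varepsilon^2VN^{m+2s}\int_0^1t^{m-1+s}(1-t^s)\,dt=Q_1. \tag{6.5}$$

Direct integration gives

$$\begin{aligned}Q_1N^{-2s}+\varepsilon^2VN^m\int_0^1t^{m-1}(1-t^s)^2dt&=\varepsilon^2VN^m\int_0^1t^{m-1}(1-t^s)\,dt\\&=\varepsilon^{\frac{4s}{2s+m}}\mathsf P_s(Q_1,V).\end{aligned} \tag{6.6}$$

**Lower bound.** Let $g\in C_c^\infty(\Omega)$ and $0<Q_1<Q-\|g\|_s^2$. Take a grid of cubes of side $(1+\eta)\ell$, and place a window $\zeta_j$ of period $\ell$ in each cube contained in $\Omega$. Multiply the functions (2.5) by the coordinate vectors of $\mathbb R^p$. The resulting system is orthonormal. By (6.4), an element $\psi$ with window $\zeta_j$ and frequency $k$ satisfies, as $|k|\to\infty$,

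$$\|\psi\|_s^2\sim|k|^{2s},\qquad\|A_g\psi\|^2\sim|k|^{-2\beta}\bar\sigma_j(k/|k|),\qquad\bar\sigma_j(\theta)=\int\zeta_j^2\sigma_g(x,\theta)\,dx.$$

Put $V'=p(\ell/2\pi)^d\sum_j\int_{S^{d-1}}\bar\sigma_j^{-1}d\theta$, and define $N$ by (6.5) with $V=V'$. For $0<|k|<N$ choose

$$\tau=\varepsilon^2|k|^{2\beta}\,\bar\sigma_j(k/|k|)^{-1}\big((N/|k|)^s-1\big).$$

By Riemann sums, $\sum\tau\|\psi\|_s^2\to Q_1$, and the right side of (2.4) is equivalent to (6.6) with $V=V'$. Hence

$$\liminf_{\varepsilon\to0}\varepsilon^{-4s/(2s+m)}\mathcal R_\varepsilon(s,Q)\ge\mathsf P_s(Q_1,V').$$

Let $\ell\to0$ and then $\eta\to0$, so that $V'\to V(g)$. Next let $Q_1\uparrow Q-\|g\|_s^2$. Finally, $C_c^\infty(\Omega)$ is dense in $X_s$, by dilation and mollification, and $V$ is continuous. This gives the lower bound.

**Reduction of the upper bound to a smooth point.** Take any $\varepsilon_j\to0$ and $g_j\in W(s,Q)$. Passing to a subsequence, assume that $g_j\to g_\infty$ weakly in $X_s$. Fix $Q_1>Q-\|g_\infty\|_s^2$. Then $Q-\|g_j\|_s^2\le Q_1$ for large $j$.

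Choose $c_0>0$ with $\sigma_{g_\infty}\ge3c_0^2$, and let $0<\eta<1$. By (B2) there is $g\in C_c^\infty(\Omega)$ such that $\sigma_g\ge2c_0^2$, $V(g)\le V(g_\infty)+\eta$ and, for large $j$,

$$\|(A_{g_j}-A_g)h\|\le\eta c_0\|h\|_{-\beta}.$$

Gårding's inequality gives $\|A_gh\|^2\ge\frac32c_0^2\|h\|_{-\beta}^2-C\|h\|_{-\beta-1}^2$. The embedding $X_{-\beta}\subset X_{-\beta-1}$ is compact. Hence there are bounded linear forms $\lambda_1,\dots,\lambda_n$ on $X_{-\beta}$ such that

$$A'h=(A_gh,\lambda_1(h),\dots,\lambda_n(h))\quad\text{satisfies}\quad\|A'h\|\ge c_0\|h\|_{-\beta}.$$

It follows that $(1-\eta)^2\|A'h\|^2\le\|A_{g_j}h\|^2+\sum_i\lambda_i(h)^2$. Adding a nonnegative operator of rank $n$ to $S^{-1}$ decreases $\operatorname{tr}S$ by at most $n\|S\|$. So Lemma 2 gives, at $\varepsilon=\varepsilon_j$,

$$\rho_\varepsilon(A_{g_j};s,Q_1)\le(1-\eta)^{-2}\rho_\varepsilon(A';s,Q_1)+Cn\omega_s. \tag{6.7}$$

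**Upper bound at the smooth point.** Let $B:\mathbb H\oplus\mathbb R^n\to X_{-\beta}$ be the bounded left inverse of $A'$ that vanishes on the orthogonal complement of its range. Let $H$ be $B$ followed by the Fourier multiplier $(1-|k/N|^s)_+$. Its squared bias on $W(s,Q_1)$ is at most $Q_1N^{-2s}$.

Complexify the spaces and put $|\psi|_*=\sup_h|(h,\psi)|/\|A'h\|$. If $e_1,\dots,e_p$ are the coordinate vectors, Parseval's identity gives

$$\|H\|_{HS}^2=(2\pi)^{-d}\sum_{l=1}^p\int(1-|k/N|^s)_+^2\,|e^{ik\cdot x}e_l|_*^2\,dk. \tag{6.8}$$

Let $\psi=e^{ik\cdot x}e_l$ and $I(k)=\int_\Omega\sigma_g(x,k/|k|)^{-1}dx$. Take $\chi\in C_c^\infty(\Omega)$ with $0\le\chi\le1$, and $\chi_1\in C_c^\infty(\mathbb R^d)$ equal to one near $\bar\Omega$. Set $v=|k|^{2\beta}\chi\,\sigma_g(\cdot,k/|k|)^{-1}\psi$. Since $(h,\mathcal N_gv)=(A_gh,A_gv)$, expansion (6.4) yields

$$|\mathcal N_gv|_*^2\le(\mathcal N_gv,v)\le|k|^{2\beta}(I(k)+o(1)),$$

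$$|\psi-\mathcal N_gv|_*\le c_0^{-1}\|\chi_1\psi-\mathcal N_gv\|_\beta=c_0^{-1}|k|^\beta(\|\chi_1-\chi\|+o(1)).$$

The norm $\|\chi_1-\chi\|$ can be made arbitrarily small. Hence $|\psi|_*^2\le|k|^{2\beta}(I(k)+o(1))$ as $|k|\to\infty$, uniformly in the direction. Also, $|\psi|_*$ is locally bounded in $k$.

Choose $N$ by (6.5) with $V=V(g)$. Then (6.8) and (6.6) give

$$\rho_\varepsilon(A';s,Q_1)\le(1+o(1))\,\varepsilon^{4s/(2s+m)}\mathsf P_s(Q_1,V(g)).$$

The term $Cn\omega_s$ in (6.7) is of smaller order, since $2b<m$. Let $j\to\infty$, then $\eta\to0$ and $Q_1\downarrow Q-\|g_\infty\|_s^2$. As the sequences $\varepsilon_j$ and $g_j$ were arbitrary, the upper bound follows. □

## Appendix

Throughout, (A1) and (A2) hold and $s_0\le s\le M$.

**Lemma 1.** *For $g\in W(s,M)$ and $h\in X_s$,*

$$\|h\|^2\le C\omega_s\big(\|h\|_s^2+\varepsilon^{-2}\|A_gh\|^2\big).$$

*Proof.* By homogeneity, it suffices to show $\|h\|\le C\sqrt{\omega_s}$ when $\|h\|_s\le1$ and $\|A_gh\|\le\varepsilon$. Put $\vartheta=s/(s+b)$. By interpolation and (2.1),

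$$\|h\|_q^{2\vartheta}\le\|h\|^{2(s-q)/(s+b)}\le\|h\|.$$

For $0<\lambda\le1$, apply (A2) and (A1) to $g+\lambda h$ and $g$:

$$\lambda\|h\|\le C(\varepsilon+\lambda^2\|h\|_q^2)^\vartheta\le C\varepsilon^\vartheta+C\lambda^{2\vartheta}\|h\|.$$

Since $2\vartheta\ge2s_0/(s_0+b)>1$, the last term is absorbed for a small fixed $\lambda$. □

**Lemma 2.** *For a finite-dimensional $E\subset X_s$ with the $L_2$ inner product, let $\Gamma$ and $\Lambda$ be the operators on $E$ representing the forms $\|Ah\|^2$ and $\|h\|_s^2$. The minimum in (2.2) is attained, and for $Q>0$*

$$\rho_\varepsilon(A;s,Q)=\sup\operatorname{tr}S,\qquad S=(K^{-1}+\varepsilon^{-2}\Gamma)^{-1}.$$

*The supremum is over all $E$ and all positive definite $K$ on $E$ with $\operatorname{tr}(K\Lambda)\le Q$. Inequality (2.4) holds. If $A=A_g$ with $g\in W(s,M)$ and $Q\le M$, then $\|S\|\le C\omega_s$.*

*Proof.* For a finitely supported probability measure $\pi$ on $W(s,Q)$, put

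$$\Phi(H,\pi)=\int\|HAh-h\|^2d\pi(h)+\varepsilon^2\|H\|_{HS}^2.$$

This is affine in $\pi$, and convex and weakly lower semicontinuous in $H$. Comparison with $H=0$ restricts $H$ to the weakly compact ball $\varepsilon^2\|H\|_{HS}^2\le Q$. So the minimum in (2.2) is attained, and by the minimax theorem of Fan (1953) it equals $\sup_\pi\min_H\Phi$.

The function $\Phi$ depends on $\pi$ only through its second moment operator $K$. Diagonalization in $X_s$ shows that every finite rank $K\ge0$ with $\operatorname{tr}(K\Lambda)\le Q$ occurs. Take $E$ to be its range. The Bayes estimator for the prior $N(0,K)$ is linear, so $\min_H\Phi$ is the trace of the posterior covariance $S$.

Inequality (2.4) follows by taking $K$ diagonal in the system $\psi_i$ and using $S_{ii}\ge1/(S^{-1})_{ii}$. Finally, $\operatorname{tr}(K\Lambda)\le M$ implies $S^{-1}\ge\Lambda/M+\varepsilon^{-2}\Gamma$. By Lemma 1 this is at least $c\,\omega_s^{-1}I$. □

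**Lemma 3.** *Let $\mathbf P$ and $\mathbf P'$ be the laws of $y+\varepsilon\xi$ and $y'+\varepsilon\xi$, where $\|y-y'\|\le C\varepsilon/L^2$. For every statistic $U$ with $0\le U\le C$,*

$$\mathbf E'U\le(1+C'/L)\,\mathbf EU+Ce^{-L^2/2}.$$

*Proof.* Put $\eta=\|y-y'\|/\varepsilon$. Under $\mathbf P'$ we have $\log(d\mathbf P'/d\mathbf P)=\eta Z+\eta^2/2$, with $Z$ standard normal. On $\{Z\le L\}$ the likelihood ratio is at most $1+C'/L$, and $\mathbf P'(Z>L)\le e^{-L^2/2}$. □

**Lemma 4.** *Let $s_0\le s'\le s$ and $1/M\le Q\le Q'\le M$, with $s-s'\le\varepsilon^3$ and $Q'-Q\le\varepsilon^3$. Then*

$$r_\varepsilon(W(s',Q'))\le(1+C/L)\,r_\varepsilon(W(s,Q))+C\varepsilon^2.$$

*Proof.* Let $f\in W(s',Q')$ and $\eta=\varepsilon^2$. Put $f_\eta=f((1+\eta)\,\cdot)*\phi_\eta$, where $\phi_\eta$ is a standard mollifier of radius $c\eta$. Since $\Omega$ is convex and contains a ball around the origin, $f_\eta$ is supported in $\bar\Omega$ for small $c$.

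The dilation multiplies $\|\cdot\|_{s'}$ by at most $1+C\eta$. From $|\hat\phi_\eta(k)|\le\min(1,C/(\eta|k|))$ we get

$$(1+|k|^2)^{(s-s')/2}|\hat\phi_\eta(k)|\le(C/\eta)^{\varepsilon^3}\le1+C\eta.$$

Also $\|f_\eta-f\|_q\le C\eta\|f\|_{q+1}\le C\eta$. Hence, for a suitable $C$, the function $f'=(1-C\eta)f_\eta$ lies in $W(s,Q)$ and satisfies $\|f'-f\|_q=O(\varepsilon^2)$. By (A1) and Lemma 3, every $\mathcal K$-valued estimator $T$ satisfies

$$\mathbf E_f\|T-f\|^2\le(1+C/L)\,\mathbf E_{f'}\|T-f'\|^2+C\varepsilon^2.$$

Take the supremum over $f$ and the infimum over $T$. □
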